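\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TS}{\mathcal{T}_{\rm S}}
\newcommand{\TP}{\mathcal{T}_{\rm P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\DE}{\mathsf{D}_{\rm E}}
\newcommand{\DS}{\mathsf{D}_{\rm S}}
\newcommand{\I}{\mathsf{I}_0}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tmin}{\underline{\tau}}
\newcommand{\tmax}{\overline{\tau}}

\title{Asynchronous subspace change-point detection in large arrays:\\ first-order minimax delay and a planted-clique barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A white Gaussian source reaches $k$ sensors in white Gaussian noise, with unknown gains and unknown integer arrival times that differ by less than $L\le\infty$. The total signal-to-noise ratio $\rho$ is known and bounded, and the average run length must be at least $\gamma$. When $k$, $L$ and $b\sim\log(\gamma\rho^2/k)$ tend to infinity, at any relative rates, we prove that the minimax delay after the last arrival is asymptotic to
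\[
\min\Big\{\frac{4kb}{\rho^2},\ \frac{b+k\log\min\{L,k/\rho^2\}}{\I}\Big\},\qquad \I=\tfrac12[\rho-\log(1+\rho)].
\]
Our optimal procedure searches over all alignments of the sensors. Assuming the $k$-partite planted clique conjecture, and for polynomially weak signals and a wide range of lags, we also find up to logarithmic factors the best delay of polynomial-time procedures that control false alarms over every initial interval. It can exceed the minimax delay by a factor $k^{1-o(1)}$.
\end{abstract}

\section{Introduction}

A weak source observed by many sensors adds a rank-one component to their covariance matrix. Xie, Moustakides and Xie \cite{xmx} proposed the Subspace-CUSUM procedure for detecting such a component, with seismic arrays as a motivating example. In fixed dimension, their analysis shows that not knowing the subspace has no first-order effect on the delay; see also \cite{xxm}.

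The rank-one structure requires the source to reach all sensors at once. A propagating wave does not, and the subspace appears only after each record has been shifted by the right amount. If the signal at each sensor is weak, the shifts are hard to learn. We ask how much delay they cost, and whether the best delay can be reached with feasible computation.

The closest earlier work is \cite{async}, which formulated the asynchronous problem for an unknown waveform and combined Subspace-CUSUM with estimation of the lags. We know of no minimax theory for it. General results on CUSUM with estimated parameters \cite{wl,halme,huang} give first-order optimality when the cost of learning is negligible against $\log\gamma$. Here that cost can be the leading term. Related fixed-sample problems are multi-reference alignment, for which worst-case hardness \cite{bcsz} and a high-dimensional phase transition \cite{rbo} have been studied, and synchronization over groups. For the latter, exhaustive search is known to beat spectral methods \cite{pwbm}, and low-degree polynomials give evidence of a computational gap \cite{kbk}.

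We obtain three results for a white Gaussian source with known, bounded signal-to-noise ratio (SNR), in the limit where the number of sensors, the range of the lags and the normalized run length all grow. Theorem~\ref{th:minimax} gives the minimax delay with its exact constant. It shows that, in the worst case, nothing improves on the better of two strategies: monitoring the total energy, or aligning the whole array. At fixed SNR, alignment costs asymptotically $k\log k$ nats even when no bound on the lags is known. Theorem~\ref{th:poly} bounds the delay of a polynomial-time procedure based on pairwise cross-correlations. Theorem~\ref{th:hard} shows that this bound cannot be improved beyond logarithmic factors in polynomial time. That last result assumes the $k$-partite planted clique conjecture, a polynomially small SNR $\rho\le k^{-12}$, a lag range $L\ge 8k^6$, and false alarm control over every initial interval.

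Section~\ref{sec:model} describes the model and Section~\ref{sec:proc} the procedures. The theorems are in Section~\ref{sec:asym}, and Section~\ref{sec:ex} works out two examples. The lemmas are proved in the Appendix.

\section{Asynchronous subspace change-point detection}\label{sec:model}

With the noise power normalized to one, sensor $i\in\{1,\dots,k\}$ records
\begin{equation}\label{model}
x_i(t)=\sqrt\rho\,u_i\,s(t-\tau_i)+z_i(t),\qquad t=1,2,\dots
\end{equation}
The variables $z_i(t)$ and $s(t)$, $t\ge1$, are independent $\cN(0,1)$, and $s(t)=0$ for $t\le0$. The SNR $\rho>0$ is known. The unit vector $u\in\mathbb R^k$ and the integer arrival times $\tau_i\ge0$ are unknown. Writing $\tmin=\min_i\tau_i$ and $\tmax=\max_i\tau_i$, we assume $\tmax-\tmin<L$, where $L=\infty$ is allowed. The case $L=1$ is the emerging subspace problem of \cite{xmx}. Under the nominal measure $\Pp_\infty$ there is no source.

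Let $\cF_t$ be the history up to time $t$. For a possibly randomized stopping time $T$, the average run length (ARL) is $\E_\infty[T]$. Following Lorden \cite{lorden}, the worst-case expected detection delay and its minimax value are
\[
\D(T)=\sup_{u,\tau_1,\dots,\tau_k}\operatorname{ess\,sup}\E\big[(T-\tmax)^+\mid\cF_{\tmin}\big],
\qquad
\D^*=\inf\{\D(T):\E_\infty[T]\ge\gamma\}.
\]
Counting from the last arrival keeps the problem meaningful for $L=\infty$. If $L=O(k/\rho^2)$, the delays found below are of larger order than $L$, and counting from the first arrival gives the same answers. Our procedures will satisfy
\begin{equation}\label{fa}
\Pp_\infty(T\le t)\le t/(2\gamma)\quad\text{for all }t,
\end{equation}
which implies $\E_\infty[T]\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$.

Put $h(x)=x-\log(1+x)$ and
\[
\I=h(\rho)/2,\qquad m=\lceil k/\rho^2\rceil,\qquad b=\log(\gamma/m),\qquad M=\min\{L,m\}.
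\]
Here $\I$ is the Kullback--Leibler information of one correctly aligned sample, and $m$ is the time scale on which the source becomes visible in the total energy. The parameters $\rho,L,\gamma$ may depend on $k$. All asymptotic statements refer to the regime
\begin{equation}\label{regime}
k\to\infty,\qquad L\to\infty\ \text{(or $L=\infty$)},\qquad b\to\infty,\qquad \rho\le\bar\rho\ \text{ for a constant }\bar\rho .
\end{equation}
Two delays will compete, one for energy detection and one for subspace detection:
\[
\DE=\frac{4kb}{\rho^2},\qquad \DS=\frac{b+k\log M}{\I}.
\]
Since $\I\asymp\rho^2$, we have $m=o(\DE)$ and $m=o(\DS)$.

\section{Aligned subspace scan}\label{sec:proc}

Fix an accuracy parameter $\eta\in(0,1/20)$. Positive constants $c,C$ may depend on $\eta$ and $\bar\rho$. The data are examined at times $t$ that are multiples of $m$, through windows whose length $n$ is a positive multiple of $m$. For a lag vector $\ell\in\mathbb Z_{\ge0}^k$ with $|\ell|=\max_i\ell_i\le t-n$, define the aligned sample covariance
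\[
\Sigma_{t,n,\ell}=\frac1n\sum_{j=0}^{n-1}y_jy_j^\intercal,\qquad y_j=\big(x_i(t-j-\ell_i)\big)_{i\le k}.
\]
With $b_n=b+2\log(n/m)+3$ and $\|\cdot\|$ the operator norm, consider the two alarm conditions
\begin{align}
\frac{nk}2\,h\Big(\big(k^{-1}\tr\Sigma_{t,n,0}-1\big)^+\Big)&\ge b_n,\label{energy}\\
\frac n2\,h\big((1-2\eta)\|\Sigma_{t,n,\ell}-I\|\big)&\ge b_n+(k+2)\log(1+|\ell|)+k\log(3/\eta).\label{subspace}
\end{align}
The \emph{full scan} $\TS$ stops as soon as \eqref{energy} holds for some $n$, or \eqref{subspace} holds for some $n$ and $\ell$.

The \emph{peak scan} $\TP$ is defined in the same way, but tries only lag vectors suggested by cross-correlation, the classical estimator of a time lag \cite{kc}. For each $n$, each range $R\in\{0,\dots,t-n\}$ and each reference sensor $i_0$, it tries the vector with $\ell_{i_0}=0$ and
\begin{equation}\label{peak}
\ell_i=\arg\max_{0\le q\le R}\Big|\sum_{j=0}^{n-1}x_i(t-j-q)\,x_{i_0}(t-j)\Big|,\qquad i\ne i_0.
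\end{equation}
We call a procedure \emph{polynomial-time} if it processes the first $t$ samples in $(kt)^{O(1)}$ operations. The peak scan is polynomial-time, while the full scan tries exponentially many vectors. Neither needs to know $L$.

\begin{lemma}\label{lem:fa}
Both $\TS$ and $\TP$ satisfy \eqref{fa}.
\end{lemma}

The next lemma bounds the time needed to detect the source from any one group of sensors. Set
\[
n(w,R)=\frac{2\,[\,b+(k+2)\log(1+R)+k\log(3/\eta)\,]}{(1-7\eta)\,h(\rho w)},
\]
and say that $T$ \emph{meets the deadline} $t^*$ if $\E[(T-t^*)^+\mid\cF_{\tmin}]\le3m$ almost surely.

\begin{lemma}\label{lem:delay}
Let $J$ be a set of sensors with power $w=\sum_{i\in J}u_i^2\ge\eta/k$, whose arrival times differ by at most $R$. Let $\tau_J=\max_{i\in J}\tau_i$. Under \eqref{regime}, the following hold for large $k$, uniformly in $u$, the $\tau_i$, $J$ and $R$.
\begin{itemize}
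\item[(a)] $\TS$ meets the deadline $\tau_J+n(w,R)$. So does $\TP$ if $R=0$.
\item[(b)] If $u_i^2\ge\eta/k$ for all $i\in J$, then $\TP$ meets the deadline $\tau_J+n(w,R)+Ck^2\rho^{-2}\log(k(1+R))$.
\item[(c)] Both procedures meet the deadline $\tmax+\DE/(1-3\eta)$.
\end{itemize}
\end{lemma}

\section{Asymptotic analysis}\label{sec:asym}

\subsection{Minimax performance}

The penalty in \eqref{subspace} comes from a union bound over alignments. The main step is to show that no procedure can avoid it, for instance by aligning only part of the array or by pooling many weak correlations.

\begin{lemma}\label{lem:lr}
Assume \eqref{regime} and $b=O(k\log M)$. Fix $\varepsilon\in(0,1/3)$ and put
\[
n=\lfloor(1-3\varepsilon)\min\{\DE,\DS\}\rfloor,\qquad R=\lfloor M/\log^2M\rfloor .
\]
Let $\mathbb Q$ be the law of the first $n$ samples when the pairs $(\sqrt k\,u_i,\tau_i)$ are independent and uniform on $\{\pm1\}\times\{0,\dots,R-1\}$. Then, uniformly over events $A$ determined by these samples,
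\begin{equation}\label{com}
\mathbb Q(A)\le e^{(1-\varepsilon)b}\,\Pp_\infty(A)+o(1).
\end{equation}
\end{lemma}

The proof sorts candidate alignments by their overlap with the true one, as in conditional second moment proofs of all-or-nothing transitions \cite{nz}. An error of $o(k\log M)$ in the log-likelihood ratio would be too large here, because $b$ may grow arbitrarily slowly.

\begin{theorem}\label{th:minimax}
In the model \eqref{model} and the regime \eqref{regime},
\[
\D^*=\min\Big\{\frac{4kb}{\rho^2},\ \frac{b+k\log M}{\I}\Big\}\big(1+o(1)\big).
\]
Moreover $\limsup\D(\TS)/\D^*\le(1-11\eta)^{-1}$, so the full scan is first-order optimal if $\eta\to0$ slowly enough.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Lemma~\ref{lem:delay}(c) gives the bound involving $\DE$. For $\DS$, let $G=\{i:u_i^2\ge\eta/k\}$, a set of power at least $1-\eta$, and call $\tmax-\tau_i$ the lead of sensor $i$. Put $R_2=k^4b/\rho^2$. Then $n(\eta/k,0)\le R_2$ for large $k$. Also $\log(1+R_2)\le C(\log m+\log b)$ and $k\log b\le b+k\log k$. Hence, for a suitable constant $C_1$,
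\[
n(\eta,R_2)\le R_1:=C_1(b+k\log m)/\rho^2 .
\]
We apply Lemma~\ref{lem:delay}(a) in three cases.

(i) Some $i\in G$ has lead above $R_2$. With $J=\{i\}$ the deadline precedes $\tmax$, and the delay is at most $3m$.

(ii) Case (i) fails, and the sensors of $G$ with lead above $R_1$ have power at least $\eta$. Taking them as $J$, with $R=R_2$, again gives a deadline before $\tmax$.

(iii) Otherwise, the sensors of $G$ with lead at most $R_1$ have power at least $1-2\eta$. Take them as $J$, with $R=\min\{L,R_1\}$. If $L\le m$, then $\log(1+R)\le(1+o(1))\log M$. If $L>m$, then $M=m$ and
\[
k\log(1+R)\le k\log m+k\log\big(C(b/k+\log m)\big)=k\log M+o(b+k\log M).
\]
Since $h(\rho w)\ge w^2h(\rho)$ and $(1-7\eta)(1-2\eta)^2\ge1-11\eta$, the delay is at most $(1+o(1))\DS/(1-11\eta)$.

\emph{Lower bound.} Passing to subsequences, we may assume that $b/(k\log M)$ is bounded or tends to infinity. In the first case take $n,R,\mathbb Q$ from Lemma~\ref{lem:lr}. In the second, $\DS\sim b/\I$; take $n=\lfloor(1-3\varepsilon)b/\I\rfloor$ and $R=0$, and let $\mathbb Q$ correspond to a fixed $u$ with all $\tau_i=0$. The log-likelihood ratio then has mean $n\I$ and variance $n\rho^2/2=O(b)$ under $\mathbb Q$, so \eqref{com} follows from Chebyshev's inequality. In both cases $R=o(n)$ and $n/\gamma=O(be^{-b})$.

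We finish with the argument of Lai \cite{lai}. If $\E_\infty[T]\ge\gamma$, there is a $t_0$ with $\Pp_\infty(T>t_0)>0$ and $\Pp_\infty(T\le t_0+n\mid T>t_0)\le n/\gamma$. Indeed, otherwise $\E_\infty[T]\le n\sum_{j\ge0}\Pp_\infty(T>jn)<\gamma$. Shift all arrival times by $t_0$. The next $n$ samples have law $\mathbb Q$ and are independent of $\cF_{t_0}$. By \eqref{com}, the conditional probability of stopping within them is $O(be^{-\varepsilon b})+o(1)=o(1)$. Thus $\D(T)\ge(1-o(1))(n-R)$. Since $\varepsilon$ and $\eta$ are arbitrary, the theorem follows.
\end{proof}

\subsection{Polynomial-time performance}

\begin{theorem}\label{th:poly}
In the model \eqref{model} and the regime \eqref{regime},
\[
\D(\TP)\le\frac{1+o(1)}{1-11\eta}\,\min\Big\{\frac{4kb}{\rho^2},\ \frac b{\I}+\frac{Ck^2\log m}{\rho^2}\Big\}.
\]
\end{theorem}

\begin{proof}
The first term is Lemma~\ref{lem:delay}(c). Case (i) above uses $R=0$ and so applies to $\TP$. If it fails, apply Lemma~\ref{lem:delay}(b) with $J=G$ and $R=R_2$. The resulting delay is at most
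\[
\frac{b}{(1-11\eta)\I}+\frac{Ck^2(\log m+\log b)}{\rho^2}.
\]
Finally, $k^2\log b\le3k^2\log k+o(b)$, as is seen by separating $b\le k^3$ from $b>k^3$.
\end{proof}

The cost of alignment has grown from about $k$ to about $k^2$. To show that this can be unavoidable, we use the following case of the $k$-partite planted clique conjecture \cite{bb}. Both the conjecture and the procedures are understood in the idealized model customary for such reductions, in which elementary operations on real numbers and draws from standard distributions take unit time.

\begin{conjecture}
Split $k^3$ vertices into $k$ known parts of equal size. Under $H_0$, edges are present independently with probability $1/2$. Under $H_1$, one vertex is also chosen uniformly from each part, and the chosen vertices are joined into a clique. For every sequence of randomized polynomial-time tests, the difference between the probabilities of accepting $H_1$ under the two hypotheses tends to zero.
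\end{conjecture}

Reductions from planted clique are well known for sparse principal components and submatrix detection \cite{br,mw,bbh}. In ours the gains are known and equal. Each part is a sensor, each vertex is a possible arrival time, and each edge is written into one lag of one sample cross-correlation.

\begin{lemma}\label{lem:red}
Let $\rho\le k^{-12}$ and $k/\rho^2\le n\le k^2/(36\rho^2\log k)$. There are integers $0\le d(v)<8k^6$, indexed by the vertices, and a randomized map from graphs to $k\times n$ arrays, computable in time $(kn)^{O(1)}$, whose output has the following laws up to $o(1)$ in total variation.
\begin{itemize}
\item[(a)] Under $H_0$, the entries are independent $\cN(0,1+\rho/k)$.
\item[(b)] Under $H_1$ with clique $v_1,\dots,v_k$, the array consists of the first $n$ samples of \eqref{model} with $u_i=k^{-1/2}$ and $\tau_i=d(v_i)$. The error is uniform over cliques.
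\end{itemize}
\end{lemma}

\begin{theorem}\label{th:hard}
Assume the Conjecture and \eqref{regime}, with $L\ge8k^6$ and $k^{-A}\le\rho\le k^{-12}$ for some constant $A$. Every polynomial-time procedure $T$ that satisfies \eqref{fa} has
\[
\D(T)\ge\big(1-o(1)\big)\min\Big\{\frac{4kb}{\rho^2},\ \max\Big\{\frac b{\I},\ \frac{k^2}{36\rho^2\log k}\Big\}\Big\}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:minimax} already gives $\D(T)\ge(1-o(1))\min\{\DE,b/\I\}$. Fix a small $\varepsilon>0$ and let
\[
n=\big\lfloor(1-2\varepsilon)\min\{\DE,\ k^2/(36\rho^2\log k)\}\big\rfloor,
\]
which is polynomial in $k$. Given a graph, apply the map of Lemma~\ref{lem:red}, run $T$ on the output, and accept $H_1$ if $T\le n$.

Under the law in part (a), the log-likelihood ratio against $\Pp_\infty$ has mean $nk\,h(\rho/k)/2\le(1-2\varepsilon)b$ and variance $n\rho^2/(2k)\le2b$. By Chebyshev's inequality and \eqref{fa}, the test accepts under $H_0$ with probability at most $e^{(1-\varepsilon)b}n/\gamma+o(1)=o(1)$. By the Conjecture, the same is true under $H_1$. Part (b) then supplies admissible parameters with $\tmax<8k^6=o(n)$ for which $\Pp(T\le n)\to0$. Hence $\D(T)\ge(1-o(1))n$.
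\end{proof}

We have not tried to optimize the exponents $6$ and $12$. The reduction does not cover constant $\rho$, and Theorem~\ref{th:minimax} does not cover bounded $L$.

\section{Examples}\label{sec:ex}

\emph{Fixed SNR.} A CUSUM that knows the gains and the lags has delay $(1+o(1))\log\gamma/\I$. By Theorem~\ref{th:minimax}, this benchmark, which is the one used in \cite{xmx}, is attainable in the regime \eqref{regime} if and only if $\log\gamma/(k\log M)\to\infty$. With no bound on the lags,
\[
\D^*\sim\min\Big\{\frac{4k\log(\gamma/k)}{\rho^2},\ \frac{\log\gamma+k\log k}{\I}\Big\}.
\]
For $\gamma=k^{1+\lambda}$ with $\lambda>0$, energy detection is therefore first-order optimal exactly when $\lambda\le\rho^2/(4\I)$. At $\rho=1$ the transition is at $\gamma\approx k^{2.63}$. Beyond it, the first-order delay stays at $k\log k/\I$ for as long as $\log\gamma=o(k\log k)$.

\emph{Weak signals.} Under the assumptions of Theorem~\ref{th:hard}, let $b=k^\lambda$. The three theorems give the following values of $\rho^2$ times the delay.
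\begin{center}
\begin{tabular}{lll}
\hline
 & Minimax & Best in polynomial time\\
\hline
$0<\lambda<1$ & $(4+o(1))\,k\log M$ & $(4+o(1))\,k^{1+\lambda}$\\
$1\le\lambda\le2$ & $(4+o(1))(k^\lambda+k\log M)$ & $k^{2+o(1)}$\\
$\lambda>2$ & $(4+o(1))\,k^\lambda$ & $(4+o(1))\,k^\lambda$\\
\hline
\end{tabular}
\end{center}
In the first row, energy detection is first-order optimal among polynomial-time procedures, although it is far from minimax. The gap is largest at $\lambda=1$, where it is $k^{1-o(1)}$. It is caused by the lags: for synchronous sensors, Lemma~\ref{lem:delay}(a) with $R=0$ gives delay $O((b+k)/\rho^2)$ in polynomial time.

\appendix
\section{Appendix}

For $x\ge0$ and $0\le w\le1$ we have $x^2/(2+2x)\le h(x)\le x^2/2$ and $w^2h(x)\le h(wx)\le wh(x)$. Under \eqref{model}, each $x_i(t)$ involves at most one source value, and each source value enters with total power at most $\rho$. So any vector $X$ of distinct observations is centered Gaussian with covariance at most $(1+\rho)I$. The Hanson--Wright inequality \cite{versh} then gives, for symmetric $A$,
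\begin{equation}\label{hw}
\Pp\big(|X^\intercal AX-\E X^\intercal AX|\ge y\big)\le2\exp\big(-c\min\{y^2/\|A\|_F^2,\ y/\|A\|\}\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:fa}]
Under $\Pp_\infty$ and for fixed $t,n,\ell$, the $y_j$ are independent $\cN(0,I)$. The unit sphere has an $\eta$-net of size at most $(3/\eta)^k$, and $(1-2\eta)\|\Sigma-I\|$ is at most the maximum of $|v^\intercal(\Sigma-I)v|$ over this net \cite{versh}. By Chernoff's bound, each tail of $\chi^2_n/n-1$ beyond distance $x$ has probability at most $e^{-nh(x)/2}$. Thus \eqref{subspace} has probability at most $2e^{-b_n}(1+|\ell|)^{-k-2}$, and \eqref{energy} has probability at most $e^{-b_n}$.

At most $(1+r)^k$ vectors have $|\ell|=r$. Summing over $\ell$ and $n$, an alarm at a given inspection has probability at most $5(\pi^2/6)e^{-b-3}\le m/(2\gamma)$. There are at most $t/m$ inspections by time $t$. This proves the claim for $\TS$, and $\TP\ge\TS$.
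\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:delay}]
Write the deadline as $\tau+n^*$, where $\tau$ is $\tau_J$ or $\tmax$. There are multiples $n_0,t_0$ of $m$ with $n^*\le n_0\le t_0-\tau$ and $t_0\le\tau+n^*+2m$. At time $t_0+jm$ we use the window $n=n_0+jm$. We exhibit an event that forces an alarm, is independent of $\cF_{\tmin}$, and fails with probability at most $p_n$. Then $\E[(T-t_0)^+\mid\cF_{\tmin}]\le m\sum_{j\ge0}p_{n_0+jm}$, and it suffices to show that this sum is $o(1)$.

(a) Take $\ell_i=\tau_J-\tau_i$ on $J$ and $\ell_i=0$ elsewhere. Then $|\ell|\le\min\{R,t-n\}$. Let $v$ be the restriction of $u/\sqrt w$ to $J$. The variable $v^\intercal\Sigma_{t,n,\ell}v$ involves only samples after $\tmin$ and has the law of $(1+\rho w)\chi_n^2/n$. By \eqref{hw}, it exceeds $1+(1-\eta)\rho w$ except with probability $p_n=2e^{-cn\rho^2w^2}$. In that event the left side of \eqref{subspace} is at least
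\[
\xi=(1-3\eta)^2\,n\,h(\rho w)/2 .
\]
Let $B$ be the bracket in the definition of $n(w,R)$. Since $n\ge n(w,R)$, we have $(1-\eta)\xi\ge B\ge k$. Since $w\ge\eta/k$, we have $n/m\le Ck\xi$, so $2\log(n/m)+3\le\eta\xi$ for large $k$. Hence \eqref{subspace} holds. Also $n_0\rho^2w^2\ge ck$ and $m\rho^2w^2\ge\eta^2/k$, so the sum of the $p_n$ is at most $Cke^{-ck}$. If $R=0$, then $\ell=0$, which $\TP$ also tries.

(b) In \eqref{peak}, take $i_0\in J$ with $\tau_{i_0}=\tau_J$, and take the range to be $\tau_J-\min_{i\in J}\tau_i$. For $i\in J\setminus\{i_0\}$, the sums in \eqref{peak} involve only samples after $\tmin$. Their mean is $n\rho u_iu_{i_0}$, of modulus at least $n\rho\eta/k$, at $q=\tau_J-\tau_i$, and zero at every other $q$. By \eqref{hw}, all lags in $J$ are found except with probability $2k(1+R)e^{-cn\rho^2/k^2}$. These probabilities sum to $o(1)$ if the constant in the deadline is large enough. The lags outside $J$ are at most $R$ and do not affect $v^\intercal\Sigma_{t,n,\ell}v$, so the argument of (a) applies.

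(c) The variable $\tr\Sigma_{t,n,0}$ has mean $k+\rho$. By \eqref{hw}, it exceeds $k+(1-\eta)\rho$ except with probability $p_n=2e^{-cn/m}$. The left side of \eqref{energy} is then at least $(1-o(1))(1-\eta)^2n\rho^2/(4k)$, which exceeds $b_n$ for all $n\ge\DE/(1-3\eta)$ when $k$ is large. The sum of the $p_n$ is $O(e^{-cb})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lr}]
Put $N=k\log R\sim k\log M$ and $\kappa=n\rho^2/k$. Then $\kappa\to\infty$ and $n/(R\log R)\to\infty$. For large $k$ and some constant $C_0\ge1$,
\begin{equation}\label{scales}
\kappa\le C_0\log R,\qquad \kappa/4\le(1-3\varepsilon)b,\qquad n\I-N\le(1-3\varepsilon)b-2\varepsilon N .
\end{equation}
Switch the source off after $s(n)$, and observe all sensors until time $n+R$. This leaves the first $n$ samples unchanged. Write $\theta=(\sigma_i,\tau_i)_{i\le k}$ with $\sigma_i=\sqrt k\,u_i$. The data form a vector
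\[
X=\sqrt\rho\,U_\theta s+Z\in\mathbb R^p,\qquad p=k(n+R),
\]
where column $j\le n$ of $U_\theta$ has the entries $\sigma_i/\sqrt k$ at the positions $(i,j+\tau_i)$. These columns are orthonormal. With $\beta=\rho/(1+\rho)$, the likelihood ratio of $\theta$ against $\Pp_\infty$ is
\[
\Lambda_\theta(X)=(1+\rho)^{-n/2}\exp\big(\tfrac\beta2\|U_\theta^\intercal X\|^2\big).
\]
Let $\pi$ be the uniform prior and $\Lambda=\sum_{\theta'}\pi(\theta')\Lambda_{\theta'}$. It suffices to show that $\Lambda\le e^{(1-\varepsilon)b}$ with probability $1-o(1)$, uniformly in the true parameter $\theta$, which we now fix.

For a candidate $\theta'$, write $U'=U_{\theta'}$ and define blocks and overlaps by
\[
B_q=\{i:\tau_i'-\tau_i=q\},\qquad r_q=\frac1k\sum_{i\in B_q}\sigma_i\sigma_i',\qquad |q|<R .
\]
Then $U'^\intercal U_\theta s=r\star s$, where $(r\star s)(j)=\sum_qr_qs(j+q)$ for $1\le j\le n$. Let $\alpha=1/(8C_0)$. Call $\theta'$ \emph{dispersed} if all its blocks have at most $\alpha k$ members, and \emph{clustered} otherwise. Split $\Lambda=\Lambda^{\rm d}+\Lambda^{\rm c}$ accordingly.

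\medskip\noindent\emph{Step 1: the source.} Let $\delta=\varepsilon/3$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{source}
\|r\star s\|^2\le(1+\delta)\,n\,\|r\|^2\quad\text{for all real sequences }(r_q)_{|q|<R}.
\end{equation}
Fix a large integer $H$. Cut $\{1,\dots,n\}$ into intervals of length $HR$, the last possibly shorter, and enlarge each by $R$ on both sides. Let $s_1,s_2,\dots$ be the restrictions of $s$ to the enlarged intervals, and let $P(\omega)=\sum_j|\hat s_j(\omega)|^2$, where the hat denotes the Fourier transform. On the $j$th original interval, $r\star s$ agrees with $r\star s_j$. Parseval's identity therefore gives $\|r\star s\|^2\le\|r\|^2\sup_\omega P(\omega)$.

For fixed $\omega$, $P(\omega)$ is a nonnegative quadratic form in $s$, with trace at most $n(1+2/H+o(1))$ and operator norm $O(R)$. By \eqref{hw}, it exceeds $n(1+3/H)$ with probability at most $2e^{-c_Hn/R}$. Also, $P$ is a trigonometric polynomial of degree at most $(H+2)R$. By Bernstein's inequality for its derivative, its supremum is at most $1+1/H$ times its maximum on a grid of $O(R)$ points. Since $n/(R\log R)\to\infty$, a union bound proves \eqref{source}. From now on we work on this event, on which in particular $\|s\|^2\le2n$.

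\medskip\noindent\emph{Step 2: dispersed candidates.} We first remove the fluctuation of the total energy. Put $a=\rho/k$, $\mu=\sqrt\rho\,U_\theta s$ and
\[
V=\tfrac a2\big(\|X\|^2-p-\|\mu\|^2\big).
\]
Given $s$, the variable $V$ has mean zero and variance $O(\kappa)$. The matrix $\Omega=(1+a)I-\beta U'U'^\intercal$ is positive definite, and $\Omega^{-1}\preceq(1+a)^{-1}I+\rho U'U'^\intercal$. For $X\sim\cN(\mu,I)$,
\[
\E\,e^{-X^\intercal(\Omega-I)X/2}=(\det\Omega)^{-1/2}\,e^{\mu^\intercal(\Omega^{-1}-I)\mu/2}.
\]
Consequently, uniformly in $\theta'$,
\begin{align}
\log\E[e^{-V}\Lambda_{\theta'}\mid s]
&\le\frac p2h(a)-\frac n2\log\Big(1+\frac{a\rho}{1+a}\Big)+\frac{a^2\|\mu\|^2}2+\frac{\rho^2}2\|r\star s\|^2\notag\\
&\le-\frac\kappa4+o(\kappa)+\frac{(1+\delta)\kappa}{2}\,k\|r\|^2 .\label{tilt}
\end{align}

To average over $\theta'$, reveal its coordinates one sensor at a time. Let
\[
A_{q,j}=\sum_{i\in B_q,\ i\le j}\sigma_i\sigma_i',\qquad Y_j=\sum_qA_{q,j}^2,
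\]
so that $Y_0=0$ and $Y_k=k^2\|r\|^2$. Sensor $j$ joins any given block with probability at most $1/R$, with an independent symmetric sign. Suppose that no block has more than $\alpha k$ members among the first $j-1$ sensors, and let $0\le t\le2\kappa/k$. Then $e^{2t|A_{q,j-1}|}\le e^{4\alpha\kappa}\le\sqrt R$. Using $\cosh x-1\le x^2e^{|x|}/2$, we obtain
\begin{align*}
\E_\pi[e^{tY_j}\mid\text{first $j-1$ sensors}]
&\le e^{t(Y_{j-1}+1)}\Big(1+\frac1R\sum_q\big(\cosh(2tA_{q,j-1})-1\big)\Big)\\
&\le\exp\big(t+(t+2t^2/\sqrt R)\,Y_{j-1}\big).
\end{align*}
Set $t_k=(1+\delta)\kappa/(2k)$ and $t_{j-1}=t_j+2t_j^2/\sqrt R$. While $t_j\le2t_k$, the increments add up to at most $8kt_k^2/\sqrt R\le8t_k\kappa/\sqrt R=o(t_k)$. So every $t_j$ is $(1+o(1))t_k$, and iteration gives
\[
\E_\pi\big[e^{t_kY_k};\ \theta'\text{ dispersed}\big]\le\exp\Big(\sum_{j=1}^kt_j\Big)=\exp\big((1+\delta+o(1))\kappa/2\big).
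\]
The last term of \eqref{tilt} is $t_kY_k$. Hence $\E[e^{-V}\Lambda^{\rm d}\mid s]\le\exp((1+2\delta+o(1))\kappa/4)$. By Markov's inequality, $V=O_P(\sqrt\kappa)$ and \eqref{scales}, with probability $1-o(1)$,
\begin{equation}\label{disp}
\Lambda^{\rm d}\le e^{(1+3\delta)\kappa/4}\le e^{(1-2\varepsilon)b}.
\end{equation}

\medskip\noindent\emph{Step 3: clustered candidates.} Fix $\zeta\in(0,\alpha)$, to be chosen last. For a clustered $\theta'$, let $J$ be the union of its blocks with more than $\zeta k$ members, and let $w=|J|/k>\alpha$. Call $(J,\theta'|_J)$ the \emph{pattern} of $\theta'$. Since $J$ has fewer than $1/\zeta$ blocks, and since $k,R\to\infty$, the number of patterns is at most
\[
(2R)^{\lceil1/\zeta\rceil}\big(1+2\lceil1/\zeta\rceil\big)^k=e^{o(N)} .
\]
The candidates with a given pattern have total prior mass at most $R^{-|J|}=e^{-wN}$.

Let $X^J$ be $X$ with the signal deleted from the sensors outside $J$. Let $r^\circ$ be the part of $r$ that belongs to the small blocks, so that $\|r^\circ\|^2\le\zeta$ and $\|r-r^\circ\|\le1$. With $g=r^\circ\star s$,
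\[
\log\frac{\Lambda_{\theta'}(X)}{\Lambda_{\theta'}(X^J)}
=\beta\rho\,\langle g,(r-r^\circ)\star s\rangle+\frac{\beta\rho}2\|g\|^2+\beta\sqrt\rho\,\langle g,U'^\intercal Z\rangle .
\]
By \eqref{source} and $n\rho^2\le C_0N$, the first two terms total at most $3C_0\sqrt\zeta N$. Given $s$, the third is centered Gaussian with variance at most $2\bar\rho C_0\zeta N$. There are at most $e^{2N}$ candidates. So, with probability $1-o(1)$,
\begin{equation}\label{delete}
\Lambda_{\theta'}(X)\le e^{C_2\sqrt\zeta N}\Lambda_{\theta'}(X^J)\quad\text{for all clustered }\theta',
\end{equation}
where $C_2$ depends only on $C_0$ and $\bar\rho$.

Next let $\Lambda^J_{\theta'}$ be the likelihood ratio of $\theta'$ computed from the sensors in $J$ alone. It depends on $\theta'$ only through its pattern, and
\[
\log\Lambda^J_{\theta'}=\frac{\rho w}{2(1+\rho w)}\|\Pi X\|^2-\frac n2\log(1+\rho w),
\]
where $\Pi$ is an orthogonal projection of rank $n$ supported on those sensors. Their true covariance is at most $(1+\rho w)I$. Without conditioning on $s$, the mean of $\log\Lambda^J_{\theta'}$ is therefore at most $nh(\rho w)/2\le wn\I$. By \eqref{hw}, a deviation of $\zeta N$ has probability at most $2e^{-c_\zeta N}$. A union bound over patterns gives, with probability $1-o(1)$,
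\begin{equation}\label{marg}
\Lambda^J_{\theta'}\le e^{wn\I+\zeta N}\quad\text{for all clustered }\theta'.
\end{equation}

Finally, the coordinates of $X^J$ outside $J$ are independent noise, and integrating them out of $\Lambda_{\theta'}(X^J)$ yields $\Lambda^J_{\theta'}$. Thus $\Lambda_{\theta'}(X^J)/\Lambda^J_{\theta'}$ has mean one. It follows that
\[
\sum_{\theta'\text{ clustered}}\pi(\theta')\,e^{wN}\,\frac{\Lambda_{\theta'}(X^J)}{\Lambda^J_{\theta'}}
\]
has mean at most the number of patterns, and so is at most $e^{\zeta N}$ with probability $1-o(1)$. Together with \eqref{delete}, \eqref{marg} and \eqref{scales}, this gives
\begin{align*}
\log\Lambda^{\rm c}&\le\max_{\alpha\le w\le1}w(n\I-N)+(C_2+2)\sqrt\zeta N\\
&\le(1-3\varepsilon)b-2\alpha\varepsilon N+(C_2+2)\sqrt\zeta N .
\end{align*}
For small enough $\zeta$ this is at most $(1-3\varepsilon)b$. Adding \eqref{disp} completes the proof.
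\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
Put $a=\rho/k$, $R=8k^6$ and $\mu=a\sqrt n/(1+a)$. The hypotheses give $n\ge k^{25}$ and $\mu\le1/(6\sqrt{\log k})$. The indices $e,f$ range over the pairs of vertices in different parts, of which there are fewer than $k^6$.

\medskip\noindent\emph{Step 1: from edges to Gaussian variables.} We use the rejection method of \cite{mw,bbh}. Let $\varphi_\mu$ be the $\cN(\mu,1)$ density. If $e$ is an edge, draw $Y_e$ from $\varphi_\mu$. Otherwise draw it from the density proportional to $(2\varphi_0-\varphi_\mu)^+$, by rejection sampling from $\varphi_0$. Each trial succeeds with probability at least $1/2$, so stopping after $k$ trials causes an error of at most $2^{-k}$. The negative part of $2\varphi_0-\varphi_\mu$ is supported above $(\log2)/\mu$ and has mass $O(k^{-8})$. A fair bit therefore produces $\cN(0,1)$ up to $O(k^{-8})$ in total variation. With total error $o(1)$, we may assume
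\[
Y\sim\cN(\nu,I),
\]
where $\nu_e=\mu$ on the planted clique and $\nu_e=0$ elsewhere. Under $H_0$, $\nu=0$.

\medskip\noindent\emph{Step 2: from vertices to lags.} Number the vertices $0,\dots,k^3-1$, choose a prime $P\in[k^3,2k^3]$, and set $d(v)=2Pv+(v^2\bmod P)<R$. This is the Erd\H{o}s--Tur\'an construction \cite{et}: the differences $d(v)-d(v')$, $v\ne v'$, are all distinct.

We work in $\mathbb R^{k(n+R)}$. For $e=\{v,v'\}$ with $v$ in part $i$ and $v'$ in part $i'$, let $A_e$ be the adjacency matrix of the matching that joins $(i,j+d(v))$ to $(i',j+d(v'))$ for $1\le j\le n$. Since the differences are distinct, these matchings share no edge. Hence
\[
\tr A_e=0,\qquad\|A_e\|=1,\qquad\tr(A_eA_f)=2n\,\mathbf 1\{e=f\}.
\]
Define $\Phi_e(z)=z^\intercal A_ez/(2\sqrt n)$, a normalized cross-correlation, and $H_W=n^{-1/2}\sum_eW_eA_e$. Then $z^\intercal H_Wz=2\langle W,\Phi(z)\rangle$ and $\tr H_W^2=2\|W\|^2$.

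\medskip\noindent\emph{Step 3: from cross-correlations to time series.} Draw $z\sim\cN(0,I)$ independently, and set
\[
W=Y-\Phi(z),\qquad x=(I+\tfrac12H_W)\,z .
\]
We claim that the law of $x$ is within $o(1)$ of $\cN(0,I+H_\nu)$ in total variation.

The map $(z,Y)\mapsto(z,W)$ is a bijection with Jacobian one, and $z\mapsto x$ is linear and invertible for almost every $W$. This determines the density $g_1$ of $(x,W)$. Let $g_2$ be the density under which $x\sim\cN(0,I+H_\nu)$ and, given $x$, $W\sim\cN(\Phi(x),I)$. Then
\begin{multline}\label{ratio}
2\log\frac{g_1}{g_2}=-\|z\|^2-\|Y-\nu\|^2-2\log\big|\det(I+\tfrac12H_W)\big|\\
+x^\intercal(I+H_\nu)^{-1}x+\log\det(I+H_\nu)+\|W-\Phi(x)\|^2 .
\end{multline}
The total variation distance equals $\E_{g_1}(1-g_2/g_1)^+$. It is therefore enough to show that \eqref{ratio} tends to zero in probability under $g_1$.

The vectors $Y,\nu,\Phi(z),W$ have norm $O_P(k^3)$, so $\|H_W\|$ and $\|H_\nu\|$ are $O_P(k^6/\sqrt n)$. The matrix $\Gamma_{ef}=z^\intercal A_eA_fz/(2n)$ has mean $I$ and entries of variance at most $1/n$, so $\|\Gamma-I\|_F=O_P(k^6/\sqrt n)$. In particular, $\|H_Wz\|^2=2W^\intercal\Gamma W=O_P(k^6)$. From the identity
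\[
\Phi_e(x)=\Phi_e(z)+(\Gamma W)_e+\frac{(H_Wz)^\intercal A_e(H_Wz)}{8\sqrt n}
\]
we get $\|\Phi(x)-Y\|=O_P(k^9/\sqrt n)$. Also $\|H_\nu x-H_\nu z\|=O_P(k^9/\sqrt n)$ and $\|H_\nu z\|^2=2\nu^\intercal\Gamma\nu$. Write $\doteq$ for equality up to $O_P(k^{12}/\sqrt n)=o_P(1)$. Using $(I+H)^{-1}=I-H+H(I+H)^{-1}H$ and the power series of the logarithm, we find
\begin{align*}
\|x\|^2&\doteq\|z\|^2+2\langle W,\Phi(z)\rangle+\tfrac12\|W\|^2,\\
x^\intercal(I+H_\nu)^{-1}x&\doteq\|x\|^2-2\langle\nu,Y\rangle+2\|\nu\|^2,\\
\log\big|\det(I+\tfrac12H_W)\big|&\doteq-\tfrac14\|W\|^2,\\
\log\det(I+H_\nu)&\doteq-\|\nu\|^2,\\
\|W-\Phi(x)\|^2&\doteq\|\Phi(z)\|^2 .
\end{align*}
Substitution in \eqref{ratio} leaves
\[
-\|Y-\nu\|^2+\|W+\Phi(z)\|^2-2\langle\nu,Y\rangle+\|\nu\|^2,
\]
which is zero because $W+\Phi(z)=Y$. All bounds are uniform over cliques, and the claim follows.

\medskip\noindent\emph{Step 4: the output.} The map returns the first $n$ time samples of $\sqrt{1+a}\,x$. Under $H_0$ this proves (a). Under $H_1$, the vector $\sqrt{1+a}\,x$ is within $o(1)$ of a centered Gaussian vector with covariance
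\[
I+aI+a\sum_{e\subset\text{clique}}A_e .
\]
Compare this with \eqref{model} for $u_i=k^{-1/2}$ and $\tau_i=d(v_i)$, with the source switched off after $s(n)$. The covariance there is the same, except that $aI$ is replaced by $a\Delta$, where $\Delta$ is the diagonal indicator of the positions $(i,j+\tau_i)$, $1\le j\le n$. Both covariances are at least $I$, and their difference has squared Frobenius norm $a^2kR=8\rho^2k^5\to0$. So the Kullback--Leibler divergence between the two laws tends to zero, and Pinsker's inequality gives (b).
\end{proof}

\end{document}
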